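# Lower Bounds on Sparsity-Preserving Reduction of Linear Complementarity Problems with Known Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiau asked how a sparse linear complementarity problem can be made smaller, without losing sparsity, once most of its active constraints are known. Lower bounds are proved for linear reductions that are valid for every right-hand side consistent with this knowledge. The examples have order n, are positive definite and well conditioned, and have a bounded number of nonzeros in each row and column. For each small fixed ε > 0, one family needs $n^{2-\varepsilon}$ nonzeros as soon as εn variables are removed, provided the reduced matrix is an M-matrix like the given one; the new variables are arbitrary. Another family needs almost as many nonzeros as the dense tableau, under arbitrary row operations, provided the new variables are chosen independently of the numerical data. For reduced matrices of arbitrary sign with at most r auxiliary variables, a third family has the tight trade-off $\Theta(\min\{n^2,n^3/(r+1)^2\})$.

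**Key Words.** Complementarity problems, active constraints, sparse matrices, Schur complements, M-matrices, lower bounds.

## 1. Introduction

Given a sparse n-by-n matrix M and a vector q, the linear complementarity problem (LCP) asks for x with

$$x\ge0,\qquad w=Mx+q\ge0,\qquad x^Tw=0. \tag{1}$$

The LP-based SOR method of Shiau (Ref. 1) guesses active constraints during the iteration and uses them to eliminate variables. On its larger network test problems it identified more than 90% of them, and in the reported comparison this cut the computing time by a factor above 100. Ref. 1 closes by asking how such a reduction can be made for a general sparse problem while retaining sparsity. We show how far this can be carried.

For Gaussian elimination, Lipton, Rose, and Tarjan (Ref. 2) proved that some sparse matrices have quadratic fill in every ordering. Sparsest equivalent systems and null bases of generic matrices are studied through matchings in Refs. 3–4. A reduction, however, may stop early and may introduce entirely new variables, which leads to Valiant's notion of matrix rigidity (Ref. 5). Schnitger (Ref. 6) constructed graphs of linear size in which many input-output pairs stay connected after a small constant fraction of the vertices is deleted, but this concerns existing vertices only. Goldreich and Tal (Ref. 7) proved that random Toeplitz matrices over GF(2) need $\Omega(n^3/(r^2\log n))$ changes to reach rank r, for r between $\sqrt n$ and a small multiple of n.

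Our main result is Theorem 4.1. It gives sparse M-matrices for which the active constraint is known at all but εn indices, and yet every reduced M-matrix of order at most (1−ε)n has $n^{2-\varepsilon}$ nonzeros. Its variables and entries may depend on the data in any way, and it may even be wrong by a factor n in each entry of the Schur complement. We know of no earlier superlinear bound that allows linearly many such variables. Theorem 3.1 treats arbitrary signs and row operations with data-independent variables, and is asymptotically exact. Theorem 5.1 restricts neither signs nor variables, and is superlinear when there are o(n) auxiliary variables.

A few conventions are needed. Index sets as subscripts denote subvectors and submatrices, and ‖·‖ is the spectral norm. Positive definite matrices need not be symmetric. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. All our examples satisfy ‖M−I‖ ≤ 1/2, so they are positive definite with condition number at most 3.

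## 2. Reduced Problems

A known constraint $x_i=0$ merely deletes a row and a column. Suppose therefore that $w_i=0$ is known for $i\in K$, and let J be the set of the m undecided indices. As in Ref. 1, the sign constraints on the variables to be eliminated, here $x_K$, are dropped. For positive definite M, what remains is the LCP with data

$$S=M_{JJ}-M_{JK}M_{KK}^{-1}M_{KJ},\qquad \bar q=q_J-M_{JK}M_{KK}^{-1}q_K.$$

Since S may be dense, we allow r free auxiliary variables u and consider

$$w_J=Ax_J+Bu+\bar q,\quad 0=Cx_J+Du,\quad x_J,w_J\ge0,\quad x_J^Tw_J=0, \tag{2}$$

with D nonsingular. Write

$$M'=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad S'=A-BD^{-1}C.$$

No lower bound is possible for a single q, since a reduced problem could encode the solution. We ask that M′ serve for all q.

**Lemma 2.1.** Problem (2) yields the part $x_J$ of the solution of (1), for every q whose solution has $w_K=0$, if and only if S′ = S.

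**Proof.** Sufficiency follows by eliminating u. Conversely, any x > 0 solves (1) for q = −Mx, and then $\bar q=-Sx_J$. Complementarity in (2) gives $S'x_J=Sx_J$ for all $x_J>0$. □

We call M′ a *reduced matrix* if S′ = S. Its order is m+r. Eliminating any subset of K by principal pivots gives a reduced matrix, which is an M-matrix if M is one.

## 3. Reduction with Prescribed Variables

In this section the reduced equations need not have the form (2). Let Z be an (m+r)-by-n matrix of full row rank such that the new variables v = Zx include $x_J$. We count the nonzeros of any linear system with solution set

$$\{(Zx,(Mx)_J):\ (Mx)_K=0\}. \tag{3}$$

If Z selects coordinates, this covers the eliminations of Ref. 1 within $x_K$, with any pivots and any further row operations. Other choices cover aggregation and fixed changes of basis. The dense tableau, which expresses everything through $x_J$, has at most (m+r)(m+1) nonzeros.

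Fix 0 < γ < 1/4. For a vertex set Y, let Γ(Y) consist of Y and its neighbors. Take a graph on n vertices, of maximum degree $d=O(\gamma^{-1}\log\gamma^{-1})$, such that

$$|Y|\ge\gamma n\quad\text{implies}\quad|\Gamma(Y)|>(1-\gamma)n. \tag{4}$$

The union of $t>2\gamma^{-1}\ln(e/\gamma)$ random permutations has this property with positive probability. Indeed, with a = ⌈γn⌉, there are at most $(e/\gamma)^{2a}$ pairs of disjoint a-sets, and each is unjoined with probability at most $e^{-\gamma at}$.

Let F be a countable subfield of the reals. Let M be symmetric, with ‖M−I‖ < 1/2, and with its nonzeros on the diagonal and on the edges of this graph. Assume that the nonzeros on and above the diagonal are algebraically independent over F, as they are for almost every choice. The next lemma is a variant of the matching property of Ref. 3.

**Lemma 3.1.** Let Z have entries in F, let $My=Z^T\alpha$, and let Y be the support of y. Then $|Y|+|\operatorname{supp}\alpha|\ge|\Gamma(Y)|$.

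**Proof.** For each $i\in\Gamma(Y)\setminus Y$, solve the i-th equation for one nonzero $M_{ij}$ with $j\in Y$. Then, for each $i\in Y$, solve it for $M_{ii}$. This expresses |Γ(Y)| of the independent entries rationally through the others, over F(y,α). So F(y,α) has transcendence degree at least |Γ(Y)| over F. □

**Theorem 3.1.** Let M be as above, and let J be any set of m > γn indices. If Z has entries in F and m+r ≤ (1−3γ)n, then every linear system with solution set (3) has at least

$$(m+r-\gamma n)(m-\gamma n)$$

nonzeros.

**Proof.** The valid equations $\alpha^Tv=\beta^Tw_J$ form a space of dimension m+r. An equation is valid exactly when $Z^T\alpha=My$ for some y with $y_J=\beta$. The map from equations to y is linear and injective. Call an equation *local* if the support Y of y has fewer than γn elements.

For a nonlocal equation, Lemma 3.1 and (4) give $|Y|+|\operatorname{supp}\alpha|>(1-\gamma)n$. Its number of nonzeros is therefore

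$$|\operatorname{supp}\alpha|+|Y\cap J|>(1-\gamma)n-|K|=m-\gamma n.$$

Moreover |Y| > 2γn, because $|\operatorname{supp}\alpha|\le m+r$. Hence a sum of two local equations is local, and the local equations form a subspace. Some member of this subspace has as its Y the union of all the supports, so its dimension is less than γn. The system must thus contain more than m+r−γn nonlocal equations. □

For m/n fixed and γ small, the dense tableau is therefore optimal within a factor 1+O(γ). The degree d is optimal up to its logarithm, since an independent set of |K|/(d+1) indices can always be eliminated with O(dn) fill. The usual distance argument for codes also gives a weaker bound with no restriction on the variables.

**Corollary 3.1.** Let M be as above and γn < m ≤ (1−3γ)n. Any linear system in $(x_J,w_J,u)$, $u\in R^r$, whose solution set projects onto $\{w_J=Sx_J\}$ has at least $(m-\gamma n)^2/(r+1)$ nonzeros.

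**Proof.** Call a row light if it has at most (m−γn)/(r+1) nonzeros. Choose ρ ≤ r light rows whose u-parts form a basis for the u-parts of all light rows. Any other light row combines with these into an equation free of u with at most m−γn nonzeros. This equation is local, by the preceding proof with r = 0. So the light rows span fewer than ρ+γn dimensions, whereas all the rows span at least ρ+m. More than m−γn rows are therefore not light. □

## 4. Reduction within the Class of M-Matrices

We now allow arbitrary new variables. The matrix M will come from a digraph, and we show that a new variable can do little more than the work of one vertex of it.

### 4.1 A Random Digraph

Fix 0 < ε ≤ 1/10, and put

$$\delta=\frac\varepsilon2,\quad k=\Big\lceil\frac6\delta\Big\rceil,\quad \eta=\frac\delta{20},\quad \xi=\frac{\varepsilon\eta}{20},\quad \sigma=\frac{\xi}{2k^2+2},\quad \gamma=\frac\varepsilon6,\quad c=\frac{\gamma^2}{10}.$$

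Let d be a large constant, with $d\ge8$ and $d^{-\sigma/2}\le c$. For large N put

$$\Lambda=\log_dN,\qquad \ell=\lfloor(1-\delta)\Lambda\rfloor,\qquad L=\lfloor(1-\delta/2)\Lambda\rfloor.$$

All asymptotic notation in this section refers to N → ∞, with ε and d fixed.

A walk may traverse arcs in either direction. It is *directed* if it traverses all of them forward, and *reduced* if it never immediately retraces an arc. Cycles, balls, and cycle rank ignore directions, while dist denotes directed distance.

**Lemma 4.1.** There is a digraph G on N vertices with the following properties.

(a) All in-degrees and out-degrees are at most d, and every cycle has more than Λ/2 arcs.

(b) At least cdN arcs go from U to W whenever |U|, |W| ≥ γN.

(c) For $3\le\omega\le k^2$, every connected subgraph of cycle rank at least ω has more than (ω−2)Λ arcs.

**Proof.** We use the standard deletion method. Include each arc between distinct vertices independently with probability d/(4N).

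A minimal violation of (c) has cycle rank ω, no leaves, e ≤ (ω−2)Λ arcs, and e−ω+1 vertices. It is a subdivision of a multigraph of bounded size, so there are $\Lambda^{O(1)}$ shapes, each with at most $2^e$ orientations. The expected number of violations is at most $\Lambda^{O(1)}N^{1-\omega}d^{(\omega-2)\Lambda}=o(1)$.

By Chernoff's bound, given sets U, W as in (b) have fewer than $\gamma^2dN/8$ arcs from U to W with probability at most $\exp(-\gamma^2dN/40)$. This is $o(4^{-N})$ for large d.

Now delete every arc whose tail has out-degree above d or whose head has in-degree above d. Delete also one arc from each cycle of length at most Λ/2. The expected number deleted is at most $dN(e/4)^d+O(\sqrt N)\le N$, where e is now Euler's number. With probability at least 1/2, at most 2N arcs are lost, and (b) survives for large d. □

Call a reduced walk *short* if its length is at most Λ/4. By (a), two vertices are joined by at most one short walk.

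**Lemma 4.2.** Two vertices are joined by at most $N^{o(1)}$ reduced walks of length at most L.

**Proof.** Start with one such walk. Add others, one at a time, as long as some walk has an arc outside the current union. Each addition raises the cycle rank, because a reduced walk cannot enter a pendant tree and return. After k additions the union would have at most (k+1)L ≤ (k−2)Λ arcs, contrary to (c). So all the walks lie in a set of O(Λ) vertices. Each is determined by its length and its vertices at the O(1) positions that are multiples of ⌊Λ/4⌋. □

The next proof uses the counting argument of Kővári, Sós, and Turán (Ref. 8).

**Lemma 4.3.** Let U, W be vertex sets. Suppose that a fraction ρ of the pairs in U×W are marked, and that each marked pair is assigned a directed walk of length at most L joining it. Then some vertex lies on at least $\rho^{k^2}|U||W|N^{-o(1)}$ assigned walks. In particular,

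$$\operatorname{dist}(i,j)\le t\le L\text{ on }U\times W\quad\text{implies}\quad |U||W|\le d^tN^{o(1)}. \tag{5}$$

**Proof.** Choose $i_1,\dots,i_k\in U$ and $j_1,\dots,j_k\in W$ independently and uniformly. By two applications of Jensen's inequality, all $k^2$ pairs are marked with probability at least $\rho^{k^2}$. In that event let $R_{ab}$ be the walk from $i_a$ to $j_b$. We claim that some $R_{ab}$ meets some $R_{a'b'}$ with a ≠ a′ and b ≠ b′.

Otherwise, the pairs (a,b) whose walks contain a given vertex all lie in one row or all in one column. Label the vertex by that row if there is one, and by that column if not. The walk $R_{ab}$ starts with the label "row a", ends with "column b", and uses no other label. The labeling thus maps the union of the walks to the complete bipartite graph $K_{k,k}$, sending $R_{ab}$ to the edge ab modulo 2. The induced map of cycle spaces over GF(2) is onto. So the union is connected and has cycle rank at least $(k-1)^2$. But it has at most $k^2L\le((k-1)^2-2)\Lambda$ arcs, contrary to (c).

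Let $p_v$ be the fraction of U×W whose assigned walk contains v. The two pairs in the claim are independent, so $k^4\sum p_v^2\ge\rho^{k^2}$. Since $\sum p_v\le L+1$, the first assertion follows. For (5), take ρ = 1 and note that at most $(t+1)^2d^t$ directed walks of length at most t contain a given vertex. □

### 4.2 Coherent Families of Walks

A family $\mathcal H$ of directed walks $P=(P_0,\dots,P_\ell)$ is *coherent* if some real function φ on $\mathcal H$ satisfies

$$\operatorname{dist}(P_0,Q_\ell)\le\ell+\sigma\Lambda+\varphi(P)-\varphi(Q)\qquad\text{for all }P,Q\in\mathcal H. \tag{6}$$

Since distances are nonnegative, φ varies by at most Λ. So every subfamily contains a *level* subfamily, on which φ varies by at most 1, with at least a fraction 1/(Λ+1) of its members. A *bundle at* (z,a) is a subfamily whose members all have $P_a=z$.

**Lemma 4.4.** Let $\mathcal H_1,\mathcal H_2$ be bundles at $(z_1,a_1)$ and $(z_2,a_2)$ in a coherent family. Suppose that each has at least $N^{-\eta}d^\ell$ members, and that $|a_1-a_2|\le\eta\Lambda$. Then there is a short walk from $z_1$ to $z_2$. For some $P\in\mathcal H_1$ and $Q\in\mathcal H_2$, it consists of a piece of P beginning at position $a_1$, followed by a piece of Q ending at position $a_2$. Each piece may be empty or read backward.

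**Proof.** Pass to level subfamilies. By (6) there are $t_1,t_2$, with $t_1+t_2=2\ell+2\sigma\Lambda+2$, such that

$$\operatorname{dist}(P_0,Q_\ell)\le t_1,\qquad \operatorname{dist}(Q_0,P_\ell)\le t_2$$

for all $P\in\mathcal H_1$, $Q\in\mathcal H_2$. By symmetry assume $t_1\le t_2$, so that $t_1\le L$.

By Lemma 4.2, there are at least $N^{-\eta-o(1)}d^{a_1}$ distinct vertices $P_0$ and at least $N^{-\eta-o(1)}d^{\ell-a_2}$ distinct vertices $Q_\ell$. Then (5) gives $t_1\ge\ell-(3\eta+o(1))\Lambda$. Hence both $t_1$ and $t_2$ are at most ℓ+4ηΛ.

For a pair (P,Q), go from $z_1$ backward along P to $P_0$, forward along a shortest directed path to $Q_\ell$, and backward along Q to $z_2$. This walk has length at most 2ℓ+5ηΛ. Cancel as many retraced arcs as possible at the first turn, say $e_1$, and then at the second, say $e_2$. The result is a reduced walk from $z_1$ to $z_2$, whose length λ satisfies

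$$\lambda+2(e_1+e_2)\le2\ell+5\eta\Lambda. \tag{7}$$

We count the pairs for which λ > Λ/4. Fix $\lambda,e_1,e_2$, which fixes the direction of every step. By Lemma 4.2 applied to the last L steps, there are at most $N^{o(1)}\max\{1,d^{\lambda-L}\}$ possible reduced walks. Given one, the canceled parts of P and Q can be chosen in at most $d^{e_1+e_2}$ ways. Their unused parts can be chosen in at most $d^{\ell-a_1+a_2}\le d^\ell N^\eta$ ways. By (7) and δ/2 = 10η, the number of pairs is at most

$$d^{2\ell}N^{3.5\eta+o(1)}\max\{d^{-\lambda/2},d^{\lambda/2-L}\}\le d^{2\ell}N^{3.5\eta+o(1)}\max\{N^{-1/8},N^{-7.5\eta}\}=d^{2\ell}N^{-4\eta+o(1)}.$$

Summing over $\lambda,e_1,e_2$ preserves this bound. It also holds with P and Q exchanged. There are at least $d^{2\ell}N^{-2\eta-o(1)}$ pairs, so for some pair both reduced walks are short. They are then the same walk π, read in opposite directions.

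Lift π to the universal covering tree of G, and lift P and Q through its two ends. The two connecting paths lift to directed paths, one from the lift of P to the lift of Q and one in the opposite sense. If these two lifts were disjoint, an arc separating them would point both ways. So they meet. The lift of π then runs along the first to a common vertex, and continues along the second. □

**Lemma 4.5.** Let $h=\lceil\xi\Lambda\rceil+1$, and let $\mathcal H$ be coherent. Partition {0,…,ℓ} into intervals with at most ηΛ elements. One can assign a vertex y(E) to each interval E so that all but $2N^{-\sigma}d^\ell$ members of $\mathcal H$ satisfy $P_p=y(E)$ for some E and some p within 4h of E.

**Proof.** *Step 1.* Consider any subfamily with at least $N^{-\sigma}d^\ell$ members. Take a level subfamily of it, with initial vertices U and final vertices W. By (5) and (6), $|U||W|\le N^{\sigma+o(1)}d^\ell$. By Lemma 4.2, its members join at least $N^{-\sigma-o(1)}d^\ell$ distinct pairs. Mark these pairs and assign a member to each.

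Lemma 4.3, with $\rho\ge N^{-2\sigma-o(1)}$, gives a vertex on at least $N^{-(2k^2+1)\sigma-o(1)}d^\ell$ members. Fixing its position yields a bundle with at least $N^{-\xi}d^\ell$ members. Removing such bundles repeatedly, we partition all but $N^{-\sigma}d^\ell$ members of $\mathcal H$ into bundles of at least this size.

*Step 2.* Take two of these bundles, at $(z_1,a_1)$ and $(z_2,a_2)$, with $a_1,a_2$ in one interval E. By Lemma 4.4, a short walk π joins $z_1$ and $z_2$. We claim that its length is less than 2h.

If not, delete from the first bundle the walks that follow the first h arcs of π from position $a_1$. Do likewise for the second bundle at the other end of π. Each bundle loses at most $2d^{\ell-h}$ members, which is at most half. Lemma 4.4 still applies, and covers π by two pieces shorter than h, a contradiction.

*Step 3.* The vertices z of all bundles belonging to E therefore lie in one ball of radius 2h. By (a), this ball induces a tree, with at most $(2d)^{2h+1}\le N^{3\xi}$ vertices. For P in a bundle at (z,a), let its *trace* be the maximal piece of P around position a that stays in this tree. The trace is a path of length at most 4h, determined by its ends.

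Classify the walks by z, a, and trace. Over all intervals there are at most $(\ell+1)N^{9\xi}$ classes. Discard the classes with fewer than $N^{-\eta}d^\ell$ members. Since η > 9ξ+σ, this discards at most $N^{-\sigma}d^\ell$ walks.

The short walk between two vertices of the tree lies in the tree. So, by Lemma 4.4, the traces of any two remaining classes belonging to E intersect. Pairwise intersecting subtrees of a finite tree have a common vertex. Take it as y(E), choosing y(E) arbitrarily if no class remains. □

### 4.3 The Lower Bound

Let K be the vertex set of G, and choose $T\subset K$ with ⌊εN/2⌋ elements. For each $v\in T$, add a source with an arc to v and a sink with an arc from v. Let J consist of these sources and sinks, and let n = |J|+|K|. With H the adjacency matrix of the enlarged digraph, put

$$\theta=d^{-\lceil5/\sigma\rceil},\qquad \tau=\theta/d,\qquad M=I-\tau H. \tag{8}$$

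This is an M-matrix with ‖M−I‖ ≤ 1/2 and at most d+2 nonzeros in each row and column. The constants d and τ depend only on ε, and |J| ≤ εn.

**Theorem 4.1.** Let 0 < ε ≤ 1/10, and let M be given by (8) with N sufficiently large. Let M′ be an M-matrix of order at most (1−ε)n such that

$$n^{-1}|S_{ij}|\le|S'_{ij}|\le n|S_{ij}|\qquad\text{for all sources } i\text{ and sinks } j. \tag{9}$$

Then M′ has at least $n^{2-\varepsilon}$ nonzeros. In particular, this holds for every reduced M-matrix of such an order.

**Proof.** Note that r ≤ (1−ε)N. We name sources and sinks by their vertices in T. The Neumann series for $M_{KK}^{-1}$ gives

$$|S_{ij}|\le2\tau^2\theta^{\operatorname{dist}(i,j)}, \tag{10}$$

and also $|S_{ij}|\ge\tau^{\ell+2}$ if a directed walk of length ℓ leads from i to j.

*Step 1.* Number the auxiliary indices u = 1,…,r. Scale their rows so that D has unit diagonal, which changes neither S′ nor the nonzero pattern. Since D is an M-matrix, $D^{-1}=\sum_{t\ge0}(I-D)^t$. Thus $|S'_{ij}|$ is the total weight of all *routes* $i,u_1,\dots,u_t,j$ with t ≥ 0, where the weight is the product of the absolute values of the entries of M′ along the route.

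Splitting at the first visit to u shows that the routes through u have total weight of the form $\alpha_u(i)\beta_u(j)\le|S'_{ij}|$. (Such nonnegative rank-one pieces are familiar from Ref. 9.) Let $\mathcal H_u$ be the family of directed walks P of length ℓ in G with $P_0,P_\ell\in T$ and

$$\alpha_u(P_0)\beta_u(P_\ell)\ge\tau^{\ell+2}/n^2.$$

Put $\varphi(P)=\log_\theta\alpha_u(P_0)$. For $P,Q\in\mathcal H_u$, (9) and (10) give

$$2n\tau^2\theta^{\operatorname{dist}(P_0,Q_\ell)}\ge\alpha_u(P_0)\beta_u(Q_\ell)\ge\theta^{\varphi(P)-\varphi(Q)}\tau^{\ell+2}/n^2.$$

Since $\tau^\ell\ge\theta^\ell/N$ and $1/(2n^3N)\ge N^{-5}\ge\theta^{\sigma\Lambda}$, this implies (6). So $\mathcal H_u$ is coherent.

*Step 2.* Let b = ⌊ηΛ⌋. Apply Lemma 4.5 to $\mathcal H_u$, starting a new interval at each integer congruent to u modulo b. Let $F_u(p)$ consist of the vertices y(E) with E within 4h of p.

Since 8h < b, we have $|F_u(p)|\le2$. For fixed p, equality is possible for at most 8h residues of u. Hence

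$$\sum_u|F_u(p)|\le r+8h(r/b+1)\le r+(8\xi/\eta+o(1))N\le(1-\varepsilon/2)N.$$

Put $W_p=K\setminus\bigcup_uF_u(p)$ for 0 < p < ℓ, and $W_0=W_\ell=T$. Each of these sets has at least 2γN elements.

*Step 3.* Let $W'_\ell=W_\ell$. Going backward, let $W'_p$ consist of the vertices of $W_p$ with at least cd arcs into $W'_{p+1}$. By (b) and induction, fewer than γN vertices are lost at each p, and $|W'_p|\ge\gamma N$. So the number of directed walks with $P_p\in W_p$ for all p is at least

$$\gamma N(cd)^\ell\ge\gamma N^{1-\sigma/2}d^\ell.$$

At most $2N^{1-\sigma}d^\ell$ walks are exceptions in Lemma 4.5 for some u. Remove them; at least half of our walks remain.

*Step 4.* Let P be a remaining walk. The routes from $P_0$ to $P_\ell$ that visit some u with $P\notin\mathcal H_u$ have total weight at most

$$r\tau^{\ell+2}/n^2<\tau^{\ell+2}/n\le|S'_{P_0P_\ell}|.$$

So some route of positive weight visits only indices u with $P\in\mathcal H_u$. For each such u we have $P_p\in F_u(p)$ for some p, and the choice of the sets $W_p$ forces p = 0 or p = ℓ.

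Consequently this route has a step of the following kind. It leaves the source or an index u with $P_0\in F_u(0)$, and it enters the sink or an index u′ with $P_\ell\in F_{u'}(\ell)$. Charge P to this nonzero of M′.

A nonzero determines $(P_0,P_\ell)$ up to four choices, so by Lemma 4.2 it is charged at most $N^{o(1)}$ times. The number of nonzeros is therefore at least

$$N^{1-\sigma/2-o(1)}d^\ell\ge N^{2-\delta-\sigma}\ge n^{2-\varepsilon}.\qquad\square$$

**Remark 4.1.** Moderate cancellation does not help. Let M′ be a reduced matrix with arbitrary signs, and give all its diagonal entries the positive sign and all others the negative sign. Suppose that the result is an M-matrix satisfying the upper bound in (9). The lower bound holds by the triangle inequality over routes, so the theorem applies.

## 5. Reduced Matrices with Arbitrary Signs

Let N be a large power of 4. For 0 ≤ a < N, let $a^*$ be obtained by reversing the $\log_2N$ binary digits of a. Let T be the set of multiples of 16 in this range, and let $t_a\in(0,1)$ be algebraically independent over the rationals.

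The variables indexed by K are $y_a,z_a$, and those indexed by J are $x_j,x'_j$ for $j\in T$. The corresponding rows of M are the linear forms

$$y_a-\tfrac14(y_{a-1}+x_a),\qquad z_a-\tfrac14(z_{a-1}+t_ay_{a^*}),\qquad x_j,\qquad x'_j-\tfrac14z_j, \tag{11}$$

with nonexistent variables omitted. Then m = n/17 and ‖M−I‖ ≤ 1/2, and each row and column has at most three nonzeros. The division into interleaved blocks in the next proof is taken from Goldreich and Tal (Ref. 7).

**Theorem 5.1.** For the matrix (11) and 0 ≤ r ≤ |K|, the least number of nonzeros in a reduced matrix with at most r auxiliary variables is

$$\Theta\big(\min\{n^2,\ n^3/(r+1)^2\}\big).$$

**Proof.** The entry of S in the row of $x'_i$ and the column of $x_j$ is

$$-4^{j-i-3}\sum_{a\le i,\ a^*\ge j}4^{a-a^*}t_a. \tag{12}$$

Let ℓ be the largest integer power of 2 not exceeding $\min\{\sqrt N,N/(4r+4)\}$. If ℓ < 16, the claimed lower bound is O(n), and it holds because M′ is nonsingular.

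Otherwise, split (12) into $(\ell/16)^2$ disjoint blocks according to the residues of i and j modulo ℓ. Fix a block, remove the factors $-4^{j-i-3}$ by scaling, and take differences of consecutive rows and of consecutive columns. These invertible rational operations give a matrix X. Each entry of X is the sum of $4^{a-a^*}t_a$ over the points $(a,a^*)$ in one cell of a grid of mesh ℓ. The cells are disjoint, so the nonzeros of X are algebraically independent.

At most 2ℓ points are not covered by the cells, and each row or column of cells holds at most ℓ points. A cell aligned with the multiples of ℓ fixes at least the first and the last half of the digits of a, so it holds at most one point. Hence any of our cells holds at most four. Outside any r rows and r columns, X therefore has at least $(N-2(r+1)\ell)/4\ge N/8$ nonzeros.

Let the same block of A have $s_0$ nonzeros, and let the same operations turn it into X′. Then X−X′ has rank at most r. So all its entries are rational functions of its entries in at most r rows and r columns. Thus all entries of X lie in the field generated by the $s_0$ nonzeros and the entries of X in those rows and columns. Comparing transcendence degrees gives $s_0\ge N/8$. Summing over the blocks gives $N\ell^2/2048$ nonzeros, as required.

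For the upper bound, S itself has $O(n^2)$ nonzeros. If r ≥ 2, choose a power of two ℓ with 2N/ℓ ≤ r < 4N/ℓ, and eliminate $y_a,z_a$ unless ℓ divides a. Each $y_a$ becomes a combination of O(ℓ) retained variables, and each $z_a$ of $O(\ell^2)$. The reduced matrix has $O(N\ell^2)=O(n^3/r^2)$ nonzeros. □

**Remark 5.1.** Transcendental data are only a convenience. The data for which Theorem 5.1 fails form a semialgebraic set of measure zero. Such a set is nowhere dense, so rational examples exist. The same holds for Corollary 3.1, and for Theorem 3.1 when Z selects coordinates.

## 6. Additional Observations and Summary

Knowing 90% of the active constraints does not guarantee that a sparse LCP can be made even 1% smaller while staying sparse, either by elimination and row operations or by passing to another M-matrix. The worst-case cost is quadratic in the first case and nearly quadratic in the second. For the examples of Section 3, no exact linear reformulation with o(n) auxiliary variables has O(n) nonzeros.

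Two possibilities are not excluded. First, we have no superlinear bound for reductions that combine linearly many data-dependent variables with unlimited cancellation. Such a bound would follow if Schur complements of sparse matrices could be rigid in the sense of Ref. 5, and we leave this open. Second, S may be approximated in norm rather than entry by entry, as is done for diagonally dominant systems in Ref. 10. Our results give a reason to seek extensions of Shiau's enhancement in that direction.

## References

1. SHIAU, T. H., *An LP-Based Successive Overrelaxation Method for Linear Complementarity Problems*, in Iterative Methods for Linear Complementary and Related Problems, Air Force Office of Scientific Research, Report AFOSR-TR-89-1254, 1989.

2. LIPTON, R. J., ROSE, D. J., and TARJAN, R. E., *Generalized Nested Dissection*, SIAM Journal on Numerical Analysis, Vol. 16, pp. 346–358, 1979.

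3. HOFFMAN, A. J., and McCORMICK, S. T., *A Fast Algorithm That Makes Matrices Optimally Sparse*, Progress in Combinatorial Optimization, Edited by W. R. Pulleyblank, Academic Press, pp. 185–196, 1984.

4. COLEMAN, T. F., and POTHEN, A., *The Null Space Problem I: Complexity*, SIAM Journal on Algebraic and Discrete Methods, Vol. 7, pp. 527–537, 1986.

5. VALIANT, L. G., *Graph-Theoretic Arguments in Low-Level Complexity*, Lecture Notes in Computer Science, Springer, Vol. 53, pp. 162–176, 1977.

6. SCHNITGER, G., *On Depth-Reduction and Grates*, Proceedings of the 24th IEEE Symposium on Foundations of Computer Science, pp. 323–328, 1983.

7. GOLDREICH, O., and TAL, A., *Matrix Rigidity of Random Toeplitz Matrices*, Computational Complexity, Vol. 27, pp. 305–350, 2018.

8. KŐVÁRI, T., SÓS, V. T., and TURÁN, P., *On a Problem of K. Zarankiewicz*, Colloquium Mathematicum, Vol. 3, pp. 50–57, 1954.

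9. YANNAKAKIS, M., *Expressing Combinatorial Optimization Problems by Linear Programs*, Journal of Computer and System Sciences, Vol. 43, pp. 441–466, 1991.

10. KYNG, R., LEE, Y. T., PENG, R., SACHDEVA, S., and SPIELMAN, D. A., *Sparsified Cholesky and Multigrid Solvers for Connection Laplacians*, Proceedings of the 48th ACM Symposium on Theory of Computing, pp. 842–850, 2016.
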